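# On the Price of Stability Constraints in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many expert trajectories does it take to learn a policy that imitates well and is itself incrementally stable? Tu, Robey, Zhang and Matni bounded the imitation loss of behavior cloning under an incremental gain stability (IGS) constraint by $T^{1-1/a^2}(q/m)^{1/(2a)}$. Here $T$ is the horizon, $m$ the number of trajectories, $q$ the number of parameters, and $a$ the stability exponent. We show that, for mixtures of $q$-parameter policies, this bound is optimal up to a constant. The lower bound holds for every learner that returns a stable policy, even one that queries the expert along its own rollouts and leaves the policy class. The cause is the constraint itself: on the hard instances the zero policy imitates perfectly. If a convex set of stable policies containing the expert is known, interaction does help, and removes the $a$-th root. We also find the minimax horizon exponent as a function of both exponents in the definition of IGS. It is discontinuous. When IGS is linear in the initial displacement, the sample complexity is independent of $T$ for $a<2$ and at least quadratic in $T$ for $a\ge2$.

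## 1 Introduction

A controller learned from demonstrations is usually expected to inherit the expert's stability. Tu et al. [1] made this requirement quantitative through *incremental gain stability* (IGS). Its exponent $a$ equals $1$ for contracting systems and grows as convergence slows. They showed that behavior cloning constrained to IGS policies (IGS-BC) reaches imitation loss $\varepsilon$ from about $qT^{2(a-1/a)}\varepsilon^{-2a}$ trajectories, which is sublinear in $T$ when $a<(1+\sqrt{17})/4$.

This bound chains several worst-case inequalities, and no matching lower bound was given. Their bound for an interactive algorithm is weaker, and they left open whether interaction provably helps. This paper asks what the best possible guarantee is for a learner that must return a stable policy.

**Related Work.** Two lines of work are relevant.

*Stability and imitation:* TaSIL [2] obtains fast rates by matching derivatives of the expert. Block et al. [3] use stabilizing low-level controllers, and Zhang et al. [4] use action chunking and noise injection. These methods do not constrain the learned closed loop to be IGS. The closest lower bound is due to Simchowitz et al. [5], who prove exponential error compounding for offline learners that do not know the dynamics. Cao and Xie [6] give offline lower bounds under action quantization. Our main lower bound allows known dynamics, exact actions and interaction.

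*The value of interaction:* DAgger [7] reduces interactive imitation to online learning. Minimax rates and separations in discrete models appear in [8, 9, 10], and recent separations rest on value realizability [11] or noisy experts [12]. Here the expert is realizable and noiseless, and the value of interaction depends on the geometry of the set of stable policies.

**Contributions.** We work with convex hulls of smooth $q$-parameter families. The analysis of [1] requires a convex class, and convex hulls are how it accommodates nonlinear parameterizations.

1. Every interactive learner that returns a stable policy suffers the rate of [1], jointly in $T$, $q$ and $m$ (Theorem 4.2 and Corollary 4.3). In particular, the threshold $(1+\sqrt{17})/4$ cannot be raised.
2. IGS has a second exponent $\alpha$, which governs initial conditions and does not affect the rates of [1]. The minimax horizon exponent of the sample complexity is $0$ for $a<1+\alpha$ and $2(a-\frac1{a-\alpha})$ for $a\ge1+\alpha$. IGS-BC attains it (Theorems 4.1 and 4.2).
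3. Given a convex set of stable policies containing the expert, a constrained form of DAgger is polynomially better than every offline learner with outputs in the policy class (Theorem 4.4).

Several ingredients are borrowed. Hiding information at unsampled initial states is the missing-mass argument of [8]. Correlating the input distribution with the target, in order to defeat constrained learners, follows Daniely and Shalev-Shwartz [13]. Our connectedness argument is a version of the classical obstruction to continuous feedback around an obstacle [14]. The new step is a plant on which incremental stability alone forces an arbitrary policy to commit to guesses that it cannot verify.

## 2 Problem Statement

The plant $x_{t+1}=f(x_t,u_t)$ is known, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. Norms are Euclidean unless marked otherwise, and $X$ is the closed unit ball. A *policy* is a map $\pi:\mathbb R^n\to\mathbb R^d$, and $x_t^\pi(\xi)$ is its closed-loop state from $x_0=\xi$. Initial conditions are drawn from an unknown distribution $\mathcal D$ on $X$. Following [1], let

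$$\ell_{\pi'}(\xi;\pi_1,\pi_2)=\sum_{t=0}^{T-1}\big\|(\pi_1-\pi_2)(x_t^{\pi'}(\xi))\big\|.$$

We compare a policy $\hat\pi$ with the expert $\pi_\star$ through the imitation loss and the trajectory discrepancy:

$$\mathsf{Loss}(\hat\pi)=\mathbb E_{\xi\sim\mathcal D}\,\ell_{\hat\pi}(\xi;\hat\pi,\pi_\star),\qquad \mathsf{Disc}(\hat\pi)=\mathbb E_{\xi\sim\mathcal D}\sum_{t=1}^{T}\|x_t^{\hat\pi}(\xi)-x_t^{\pi_\star}(\xi)\|.$$

**Assumption 2.1 (Regularity).** We have $f(0,0)=0$ and
$$\pi_\star\in\Pi:=\operatorname{conv}\{\pi_\theta:\theta\in\mathbb R^q,\ \|\theta\|\le1\}.$$
The map $(x,\theta)\mapsto\pi_\theta(x)$ is $C^2$, vanishes at $x=0$, and satisfies $\|\partial_\theta\partial_x\pi_\theta(x)\|_{\rm op}\le L$.

It follows that $\pi_\theta-\pi_{\theta'}$ is $L\|\theta-\theta'\|$-Lipschitz, and that the difference of any two members of $\Pi$ is $2L$-Lipschitz.

An *interactive learner* knows $f$ and $\Pi$ and receives independent $\xi_1,\dots,\xi_m\sim\mathcal D$. From each it runs an episode of length $T$ with inputs of its choice, seeing $\pi_\star(x_t)$ before it chooses $u_t$. It may randomize and may return any policy. An *offline learner* always plays $u_t=\pi_\star(x_t)$.

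This model covers DAgger, noise injection, and rollouts that mix in the expert's actions. The CMILe algorithm of [1], as written, also tests the stability of mixtures containing $\pi_\star$. That test needs the expert at unvisited states and lies outside the model.

## 3 Incremental Gain Stability

Fix $a>1$, $\alpha\in(0,1]$ and $\zeta,\gamma\ge1$. Put
$$p:=a-\alpha,\qquad \varphi(s):=\min\{s,s^a\}.$$
The notation $\lesssim$ hides constants depending on $a,\alpha,\zeta,\gamma,L$. We write $C$ for absolute constants and $C_a$ for constants depending only on $a$.

**Definition 3.1** ([1, Definition 3.2], with $b=1$ and $\alpha_0=\alpha$). The set $\mathcal S$ of *IGS policies* consists of those $\pi$ with the following property. For all $x_0,x_0'\in X$, all inputs $(u_t)$ and all $\tau$, the trajectories $x_{t+1}=f(x_t,\pi(x_t))$ and $x'_{t+1}=f(x'_t,\pi(x'_t)+u_t)$ satisfy

$$\sum_{t=0}^{\tau}\varphi(\|x_t-x_t'\|)\le\zeta\|x_0-x_0'\|^{\alpha}+\gamma\sum_{t=0}^{\tau-1}\|u_t\|.\tag{3.1}$$

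We call a policy *$\zeta'$-stable* if (3.1) holds for $u\equiv0$ with $\zeta'$ in place of $\zeta$. Our main lower bound asks only this weaker property of the learner.

The examples in [1] all have $\alpha=1$. The analysis there bounds $\sum_{t<T}\|x_t\|$ by a multiple of $T^{1-1/a}$. Restarting (3.1) along the trajectory, in the spirit of Datko's theorem [15], gives more. Let $H_T$ equal $1$, $\log(2T)$ or $T^{1-1/p}$ according as $p<1$, $p=1$ or $p>1$.

**Proposition 3.2 (Decay).** *Under Assumption 2.1, every $\pi\in\Pi\cap\mathcal S$ and $\xi\in X$ satisfy $\sum_{t=0}^T\|x_t^\pi(\xi)\|\lesssim H_T$. If $p<1$, then also $\sum_{t\ge\tau}\|x_t^\pi(\xi)\|\lesssim\tau^{1-1/p}$ for all $\tau\ge1$.*

### 3.1 An Extremal Example

Let $P_r$ denote projection onto the centered ball of radius $r$. The *amplifier* $\mathsf{Amp}(r,k)$ has a scalar or vector input $\iota_t$ and registers $g=(g^0,\dots,g^k)$, with

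$$g^0_{t+1}=P_r(\iota_t),\qquad g^l_{t+1}=P_{2^lr}(2g^{l-1}_t)\quad(1\le l\le k).$$

Its *output* is $g^k$ and its *range* is $R=2^kr$. The update is $2$-Lipschitz, and

$$g^k_{t+k+1}=2^kP_r(\iota_t).\tag{3.2}$$

The next result shows that IGS permits an error of size $r$ to grow to size $r^{1/a}$. Throughout, $\Delta$ denotes the difference between two runs.

**Proposition 3.3 (Amplifiers).** *Consider two runs of $\mathsf{Amp}(r,k)$ with $\|\Delta g_0\|\le\eta$.*

*(a) If $R^a\le r$, then $\sum_{t=1}^\tau\|\Delta g_t\|^a\le4^a\big(2\eta+\sum_{t<\tau}\|\Delta\iota_t\|\big)$.*

*(b) If $R^a\le\alpha r^\alpha$ and both inputs are zero, then $\sum_{t\ge1}\|\Delta g_t\|^a\le4^{a+1}\eta^\alpha$.*

## 4 Algorithms and Lower Bounds

An *instance* is a tuple $(f,\Pi,\pi_\star,\mathcal D)$ that satisfies Assumption 2.1 and has $\pi_\star\in\mathcal S$. For $p\ge1$, define

$$\mathcal E:=\min\Big\{T^{1-1/p},\ T^{1-1/(ap)}\,(q/m)^{1/(2a)}\Big\}.$$

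**IGS-Constrained Behavior Cloning.** IGS-BC returns any $\hat\pi\in\Pi\cap\mathcal S$ that agrees with the expert on the demonstrations.

**Theorem 4.1 (Upper bound).** *On every instance, and for $m\ge q$, IGS-BC satisfies*

$$\mathbb E\big[\mathsf{Loss}(\hat\pi)+\mathsf{Disc}(\hat\pi)\big]\lesssim\begin{cases}(q/m)^{(1-p)/(2\alpha)},&p<1,\\ \mathcal E\log(2T),&p=1,\\ \mathcal E,&p>1.\end{cases}$$

**Arbitrary stable learners.** Our main result is a matching lower bound.

**Theorem 4.2 (Lower bound).** *For each $a>1$ there is a constant $C_a$ such that the following holds. Let $p\ge1$, $\zeta'\ge1$, and*

$$m\ge q\ge C_a\log(2mT),\qquad T\ge C_a\,\alpha^{-1}\log(2mT\zeta').\tag{4.1}$$

*There is a finite family of instances with $L,\zeta,\gamma\le C_a$, sharing one class $\Pi$ and one $C_a$-Lipschitz plant, with two properties.*

*(a) For every interactive learner there is an instance in the family on which, with probability at least $1/3$, the output $\hat\pi$ either is not $\zeta'$-stable or has $\mathsf{Loss}(\hat\pi)\ge\mathcal E/1280$.*

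*(b) The zero policy belongs to $\Pi$ and has $\mathsf{Loss}=\mathsf{Disc}=0$ on every instance in the family.*

Condition (4.1) allows the learner's stability constant $\zeta'$ to be exponentially large in $\alpha T$.

**Corollary 4.3.** *Let $\log T\ge\max\{1,\frac1{a-1}\}$ and $\alpha=1/\log T$. If (4.1) holds and $m\ge qT^{2(1-1/a)}$, then the bound in Theorem 4.2(a) is at least*

$$\frac1{1280\,e}\;T^{1-1/a^2}\Big(\frac qm\Big)^{1/(2a)}.$$

Indeed, $1/p-1/a\le\alpha$, so $T^{-1/p}\ge T^{-1/a}/e$. Up to constants, both this rate and the condition on $m$ are those of [1, Theorem 4.3].

**Dependence on the horizon.** Fix $a$ and $\alpha$. For $p>1$ and small $\varepsilon$, the minimax number of trajectories needed for an IGS policy with loss $\varepsilon$ is

$$m\asymp q\,T^{2(a-1/p)}\,\varepsilon^{-2a},$$

whenever (4.1) holds at this value of $m$. For $p=1$ the same is true up to logarithms. For $p<1$, of order $q\,\varepsilon^{-2\alpha/(1-p)}$ trajectories suffice at every horizon.

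The horizon exponent therefore jumps from $0$ to $2\alpha$ at $a=1+\alpha$. For $\alpha=1$ it never lies strictly between $0$ and $2$. The continuous exponent $2(a-1/a)$ of [1] is the supremum of these exponents over $\alpha$.

**When interaction helps.** A *convex certificate* is a convex set $\mathcal C$, known to the learner, with $\pi_\star\in\mathcal C\subseteq\Pi\cap\mathcal S$. For example, if $f$ is affine in $u$, the policies that satisfy the Lyapunov inequality of [1, Proposition 3.3] for a fixed convex Lyapunov function form a convex set.

**Theorem 4.4 (Convex certificates).**

*(a) Given a convex certificate $\mathcal C$, an interactive learner can return $\hat\pi\in\mathcal C$ with*
$$\mathbb E\,\mathsf{Loss}(\hat\pi)\lesssim H_T\sqrt{q\log(3m)/m}.$$

*Now let $p\ge1$ and assume (4.1) with $\zeta'=1$. There is a family of instances with constants as in Theorem 4.2, sharing $f$, $\Pi$ and a convex certificate, for which the following hold.*

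*(b) Every offline learner with outputs in $\Pi$ has $\mathbb E\,\mathsf{Loss}(\hat\pi)\ge\mathcal E/C$ on some instance.*

*(c) Every interactive learner, with no constraint on its output, has $\mathbb E\,\mathsf{Disc}(\hat\pi)\ge\mathcal E/C$ on some instance. If $m\ge qT^{2(a-1)/p}$, it also has $\mathbb E\,\mathsf{Loss}(\hat\pi)\ge T^{1-1/p}\sqrt{q/m}/C_a$ on some instance.*

Suppose that $p>1$, $m\ge qT^{2(a-1)/p}$ and (4.1) holds, and put $\nu=T^{-1/p}\sqrt{q/m}$. The minimax imitation loss of learners with outputs in $\Pi\cap\mathcal S$ is then of the following order.

| | Offline | Interactive |
|---|---|---|
| No certificate | $T\nu^{1/a}$ | $T\nu^{1/a}$ |
| Convex certificate | $T\nu^{1/a}$ | $T\nu$, up to $\sqrt{\log m}$ |

The horizon-free case of Theorem 4.1 is also sharp for the discrepancy.

**Proposition 4.5.** *Let $p<1$, $m\ge q\ge C\log(2m)$ and $T\ge(40\sqrt{m/q})^{p/\alpha}$. Every interactive learner has $\mathbb E\,\mathsf{Disc}(\hat\pi)\gtrsim(q/m)^{(1-p)/(2\alpha)}$ on some instance with $L,\zeta,\gamma\le C_a$.*

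### 4.1 The Cost of Stability Constraints

Section 4.1 of [1] shows that dropping the stability constraint can be very costly. Theorem 4.2 shows that imposing it can be costly too. We outline the mechanism here and give the proof in Appendix C.

The state space contains about $2m$ segments of initial conditions. On each segment the possible experts form two separated branches. Each branch outputs zero at one endpoint and a small nonzero action at the other. The distribution $\mathcal D$ is supported on the endpoints where the true expert outputs zero.

The plant connects two amplifiers in series whenever an action is far from every branch. IGS tolerates either amplifier alone, but not their composition. A stable policy must therefore stay near the branches, and by continuity it must keep to one branch along a whole segment.

On an unsampled segment the learner picks the wrong branch half of the time. Its small action is then amplified and carries the state to one of many locations. There, stability forces a large action that the expert does not take, unless the learner has guessed the expert's own location. There are too many locations to search in $m$ episodes.

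## 5 Conclusions and Future Work

For mixture classes with $p>1$, IGS-BC is minimax optimal among all learners that return stable policies, while a convex certificate lets interaction improve on it polynomially. A logarithmic gap remains at $p=1$. For $p<1$ we matched the rate for the discrepancy, but not for the imitation loss.

The lower bounds use experts that are mixtures, so they do not preclude faster rates when $\pi_\star$ is a single $\pi_\theta$. Theorem 4.2 also uses that $\mathcal D$ is unknown, that episodes start from $\mathcal D$, and that the output is a static state feedback. The hard plants are Lipschitz and have dimension polynomial in $m$ and $T$. We leave open the rates in fixed dimension, and the rates for experts that have a two-sided incremental Lyapunov function with bounded constants.

## A Incremental Gain Stability Proofs

We use the following inequality from [1]. It follows by splitting the terms at $1$ and applying Hölder's inequality. If $d_1,\dots,d_\tau\ge0$ and $\sum_t\varphi(d_t)\le S$, then

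$$\sum_td_t\le S+\tau^{1-1/a}S^{1/a}.\tag{A.1}$$

### A.1 Proof of Proposition 3.2

Write $x_t=x_t^\pi(\xi)$ and $S_t=\sum_{s\ge t}\varphi(\|x_s\|)$. The origin is an equilibrium, so (3.1) gives $S_t\le\zeta\|x_t\|^\alpha$ whenever $x_t\in X$. For every $t$ we also have $S_t\le S_0\le\zeta$. Hence $S_t\le\zeta\min\{1,\|x_t\|\}^\alpha$, and

$$S_t-S_{t+1}\ge\min\{1,\|x_t\|\}^a\ge(S_t/\zeta)^{1+p/\alpha}.$$

As long as $S_{t+1}>0$, convexity of $S\mapsto S^{-p/\alpha}$ gives

$$S_{t+1}^{-p/\alpha}\ge S_t^{-p/\alpha}+(p/\alpha)\zeta^{-a/\alpha}.$$

Thus $S_t\lesssim t^{-\alpha/p}$ for $t\ge1$. By (A.1),

$$\sum_{s=t}^{2t-1}\|x_s\|\lesssim t^{-\alpha/p}+t^{1-1/a-\alpha/(ap)}\lesssim t^{1-1/p},$$

because $1/a+\alpha/(ap)=1/p$ and $-\alpha\le p-1$. Summing over dyadic blocks proves both claims. ∎

### A.2 Proof of Proposition 3.3

For $t\ge1$ every register lies in its ball, so $\|\Delta g_t\|\le4R$. Projections are nonexpansive, so

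$$\|\Delta g_t^l\|\le\begin{cases}2^l\|\Delta\iota_{t-l-1}\|,&t>l,\\2^l\min\{2^{-(l-t)}\eta,\,2r\},&1\le t\le l.\end{cases}$$

Sum over $l$ and $t$, use $\sum_l2^l\le2R/r$, and multiply by $(4R)^{a-1}$. This gives

$$\sum_{t=1}^\tau\|\Delta g_t\|^a\le\frac{4^aR^a}{r}\Big(\sum_{t<\tau}\|\Delta\iota_t\|+\sum_{j\ge0}\min\{2^{-j}\eta,2r\}\Big).$$

The last sum is at most $2\eta$, which proves (a). It is also at most $2r^{1-\alpha}\eta^\alpha\sum_j2^{-j\alpha}\le4r^{1-\alpha}\eta^\alpha/\alpha$, which proves (b). ∎

## B Proofs of the Upper Bounds

### B.1 Uniform Convergence

The convex hull argument in [1, Appendix E] moves a supremum over unit vectors past Rademacher signs that may be negative. We therefore give a separate proof. It uses Maurer's inequality [16]: for vector-valued maps $F_i$ and independent signs $\epsilon_i,\epsilon_{ij}$,

$$\mathbb E\sup_\pi\sum_i\epsilon_i\|F_i(\pi)\|\le\sqrt2\,\mathbb E\sup_\pi\sum_{i,j}\epsilon_{ij}F_i(\pi)_j.$$

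**Proposition B.1.** *Suppose that $\sum_{t<T}\|x_t^{\pi_\star}(\xi)\|\le H$ for all $\xi\in X$. Then IGS-BC satisfies*
$$\mathbb E\,\mathbb E_\xi\,\ell_{\pi_\star}(\xi;\hat\pi,\pi_\star)\le CLH\sqrt{q/m}.$$

*Proof.* The empirical loss of $\hat\pi$ is zero. By symmetrization, it suffices to bound
$$\frac2m\,\mathbb E\sup_{\pi\in\Pi}\sum_i\epsilon_i\ell_{\pi_\star}(\xi_i;\pi,\pi_\star).$$

Condition on the demonstrated states $x_{i,t}$. Let $W_i=\sum_{t<T}\|x_{i,t}\|\le H$, and discard the indices with $W_i=0$. Independently for each $i$, let $Z_i=x_{i,t}$ with probability $\|x_{i,t}\|/W_i$, and put

$$F_i(\pi)=W_i\,\frac{\pi(Z_i)-\pi_\star(Z_i)}{\|Z_i\|}.$$

Then $\ell_{\pi_\star}(\xi_i;\pi,\pi_\star)=\mathbb E_Z\|F_i(\pi)\|$. By Jensen's and Maurer's inequalities, the expected supremum is at most $\sqrt2\,\mathbb E\sup_\pi\sum_{i,j}\epsilon_{ij}F_i(\pi)_j$.

This sum is affine in $\pi$, so the supremum may be restricted to the policies $\pi_\theta$. Given $Z$, the resulting process in $\theta$ is centered and has sub-Gaussian increments of scale $LH\sqrt m\,\|\theta-\theta'\|$. Dudley's entropy integral over the unit ball of $\mathbb R^q$ [17, Chapter 5] bounds its expected supremum by $CLH\sqrt{mq}$. ∎

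### B.2 Proof of Theorem 4.1

We follow the comparison argument of [1], with Proposition 3.2 as the new input. Write $\ell=\ell_{\pi_\star}(\xi;\hat\pi,\pi_\star)$ and $d_t=\|x_t^{\hat\pi}(\xi)-x_t^{\pi_\star}(\xi)\|$.

The expert's trajectory is a trajectory of the closed loop of $\hat\pi$, driven by the inputs $(\pi_\star-\hat\pi)(x_t^{\pi_\star}(\xi))$. Hence (3.1) gives $\sum_{t\le T}\varphi(d_t)\le\gamma\ell$. Propositions 3.2 and B.1 give $\mathbb E\ell\lesssim\Gamma:=H_T\sqrt{q/m}$. By (A.1) and Jensen's inequality,

$$\mathbb E\sum_{t=1}^\tau d_t\lesssim\Gamma+\tau^{1-1/a}\Gamma^{1/a}\qquad(1\le\tau\le T).\tag{B.1}$$

Moreover, $\ell_{\hat\pi}(\xi;\hat\pi,\pi_\star)\le\ell+2L\sum_{t\le T}d_t$.

*Case $p\ge1$.* Take $\tau=T$. Since $\Gamma\le T$, both risks are $\lesssim T^{1-1/a}\Gamma^{1/a}$. By Proposition 3.2, both are also $\lesssim H_T$. The minimum of these two bounds gives the claim.

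*Case $p<1$.* Here $\Gamma=\sqrt{q/m}\le1$. Let $\tau=\lceil\Gamma^{-p/\alpha}\rceil$. Use (B.1) up to time $\min\{\tau,T\}$, and afterwards apply the tail bound of Proposition 3.2 to both trajectories. Both risks are then

$$\lesssim\tau^{1-1/a}\Gamma^{1/a}+\tau^{1-1/p}\lesssim\Gamma^{(1-p)/\alpha},$$

where we used $\alpha-p(a-1)=a(1-p)$. ∎

Taking instead $H=2\zeta T^{1-1/a}$, which follows directly from (3.1) and (A.1), gives the rate of [1] for $\Pi$ with a constant independent of $\alpha$. This is the upper bound that Corollary 4.3 matches.

### B.3 Proof of Theorem 4.4(a)

We apply the reduction of [7]. We use the following fact [18, Chapter 2]. On a closed convex subset of the simplex in $\mathbb R^J$, entropy-regularized follow-the-leader has regret at most $CG\sqrt{m\log J}$ against $m$ convex losses that are $G$-Lipschitz in $\ell_1$.

Let $\theta_1,\dots,\theta_J$ be a $1/m$-net of the unit ball, with $J\le(3m)^q$. For $\omega$ in the simplex, put $\bar\pi_\omega=\sum_j\omega_j\pi_{\theta_j}$. Write $\|\pi\|_*=\sup_{x\ne0}\|\pi(x)\|/\|x\|$. The set

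$$\Omega=\Big\{\omega:\inf_{\pi\in\mathcal C}\|\bar\pi_\omega-\pi\|_*\le L/m\Big\}$$

is closed and convex. Rounding the components of $\pi_\star$ to the net gives $\omega_\star\in\Omega$ with $\|\bar\pi_{\omega_\star}-\pi_\star\|_*\le L/m$.

In episode $i$, the online algorithm selects $\omega^i\in\Omega$. The learner rolls out some $\pi_i\in\mathcal C$ with $\|\pi_i-\bar\pi_{\omega^i}\|_*\le2L/m$, and passes back the loss $F_i(\omega)=\ell_{\pi_i}(\xi_i;\bar\pi_\omega,\pi_\star)$.

This loss is convex. By Proposition 3.2 it is $O(H_T)$-Lipschitz on the simplex, and

$$F_i(\omega_\star)\lesssim H_T/m,\qquad \ell_{\pi_i}(\xi_i;\pi_i,\pi_\star)\le F_i(\omega^i)+O(H_T/m).$$

The regret bound now gives $\sum_i\ell_{\pi_i}(\xi_i;\pi_i,\pi_\star)\lesssim H_T\sqrt{mq\log(3m)}$. Since $\xi_i$ is independent of $\pi_i$, returning a uniformly random $\pi_i$ proves the claim. ∎

## C Proofs of the Lower Bounds

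### C.1 Preliminaries

**Proposition C.1.** *Let $\phi_1,\dots,\phi_J$ be smooth $C$-Lipschitz policies that vanish at $0$, with $J\le2^q$. Their convex hull is a class of the form in Assumption 2.1, with $L$ an absolute constant.*

*Proof.* By a volume argument, the unit ball of $\mathbb R^q$ contains $J$ points $\theta_i$ at mutual distance at least $1/2$. Choose smooth bumps $\beta_i$ with values in $[0,1]$, disjoint supports, $\beta_i(\theta_i)=1$ and $\|\nabla\beta_i\|\le C$. Put $\pi_\theta=\phi_1+\sum_i\beta_i(\theta)(\phi_i-\phi_1)$. This family contains each $\phi_i$, lies in their convex hull, and has a mixed derivative bounded by an absolute constant. ∎

**Proposition C.2.** *For $m\ge q\ge2$ there are $M\in[2m,3m]$ and $\mathcal H\subseteq\{\pm1\}^M$ such that $|\mathcal H|\le2^{q/2}(6m)^4$ and $\operatorname{conv}\mathcal H$ contains every $h$ with $\|h\|_\infty\le\frac16\sqrt{q/m}$.*

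*Proof.* Let $B=\lfloor q/2\rfloor$, $n_0=\lceil2m/B\rceil$ and $M=Bn_0$. Then $2m\le M\le3m$ and $n_0\le9m/q$.

Let $G\in\{\pm1\}^{n_0}$ have 4-wise independent uniform coordinates and take at most $(2n_0)^4$ values. To obtain it, evaluate a random polynomial of degree at most three over a binary field of size in $[n_0,2n_0]$, and keep one bit of each value.

We use the fourth moment method [19]. For $Y=\langle G,v\rangle$ we have $\mathbb EY^2=\|v\|^2$ and $\mathbb EY^4\le3\|v\|^4$. Hölder's inequality $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$ then gives $\mathbb E|Y|\ge\|v\|/\sqrt3$.

Let $\mathcal H$ consist of all vectors $(\epsilon_1g,\dots,\epsilon_Bg)$ with $\epsilon_b=\pm1$ and $g$ a value of $G$. For $v=(v_1,\dots,v_B)\in\mathbb R^M$,

$$\max_{h\in\mathcal H}\langle h,v\rangle\ge\mathbb E\sum_b|\langle G,v_b\rangle|\ge\frac{\|v\|_1}{\sqrt{3n_0}}\ge\frac16\sqrt{\frac qm}\,\|v\|_1.$$

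Comparing support functions proves the claim. ∎

### C.2 The Construction for Theorem 4.2

**Scales.** Take $M$ and $\mathcal H$ from Proposition C.2, let $N=24mT$, and set

$$\rho=\frac{T^{-1/p}}{20},\quad r=\min\Big\{\rho^a,\frac\rho2\sqrt{\frac qm}\Big\},\quad\delta=\frac r{4\rho},\quad\kappa=\frac r{32},\quad\lambda=1-\frac1{2T}.$$

Note that $\lambda^t\in[\frac12,1]$ for $0\le t\le T$. Let $k\ge0$ be maximal with $R:=2^kr\le r^{1/a}$. Then

$$r\le R\le\rho,\qquad TR\ge\tfrac12Tr^{1/a}\ge\mathcal E/80.\tag{C.1}$$

Next, put

$$\mu=\min\Big\{(\kappa/2)^a,\ \Big(\frac{\alpha}{2^{a+1}\zeta'}\Big)^{1/(a-1)}\Big\}.$$

Let $k_1$ be the largest integer for which $r_1:=2^{-k_1}\mu$ satisfies $\mu^a\le\alpha r_1^\alpha$. Since $\mu^p\le\mu^{a-1}\le\alpha/4$, we have $k_1\ge1$. Let $k_2\ge0$ be maximal with $R_2:=2^{k_2}\mu\le\mu^{1/a}$. The two maximality conditions give $\zeta'r_1^\alpha<2\zeta'\mu^a/\alpha\le2^{-a}\mu<R_2^a$. Therefore

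$$(\zeta'r_1^\alpha)^{1/a}<R_2,\qquad\mu\le R_2\le\kappa/2.\tag{C.2}$$

We have $k\le\log_2(1/r)$ and $k_1\le(a/\alpha)\log_2(1/\mu)$. Also $a/p\le2$, and (4.1) implies $1/\alpha\le T$. So $k+k_1$ is at most $\alpha^{-1}\log(2mT\zeta')$ times a constant depending only on $a$. Taking the constant in (4.1) large enough ensures

$$k+k_1\le T/2,\qquad N|\mathcal H|+1\le2^q.\tag{C.3}$$

**State and action.** The action is $u=(u^{(1)},u^{(2)})\in\mathbb R^N\times\mathbb R$. The state has five blocks:

- a *context* $z=(v,s)\in\mathbb R^M\times\mathbb R$;
- a *main amplifier* $\mathsf{Amp}(r,k)$ with registers in $\mathbb R^N$ and output $y$;
- a scalar *error register* $w$;
- a scalar *probe* $\mathsf{Amp}(r_1,k_1)$, whose range is $\mu$;
- a scalar *alarm* $\mathsf{Amp}(\mu,k_2)$, whose range is $R_2$.

**Policies.** Choose smooth functions as follows, each with gradient bounded by an absolute constant. They can be obtained by mollifying truncated distance functions.

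- For $j\in[M]$, the function $b_j:\mathbb R^M\to[0,1]$ equals $1$ near the segment $[\frac14,1]e_j$. The supports are disjoint and avoid $0$.
- The function $\chi:\mathbb R\to[-1,1]$ is odd, and $\chi(t)=1$ for $t\ge\frac14$.
- For $c\in[N]$, the function $\psi_c:\mathbb R^N\to[0,R]$ equals $R$ within distance $R/8$ of $\pm Re_c/2$, and is supported within distance $R/4$ of these two points. These supports are also disjoint and avoid $0$.

For $h\in[-1,1]^M$, define

$$A_h(z)=\rho\sum_{j=1}^Mb_j(v/\rho)\big(h_j-\delta\chi(s/\rho)\big),\qquad\pi_{h,c}(x)=\big(A_h(z)e_c,\ \psi_c(y)\big).$$

The function $A_h$ is affine in $h$ and $C(\|h\|_\infty+\delta)$-Lipschitz in $z$.

Let $\Pi$ be the convex hull of the zero policy and the $\pi_{h,c}$ with $h\in\mathcal H$ and $c\in[N]$. By (C.3) and Proposition C.1, this class has the required form.

The experts are the policies $\pi_{\delta\sigma,c}$ with $\sigma\in\{\pm1\}^M$ and $c\in[N]$. They lie in $\Pi$ by Proposition C.2, since $\delta\le\frac18\sqrt{q/m}$. We have $|A_{\delta\sigma}|\le r/2$ everywhere, and

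$$A_{\delta\sigma}(z)=\tfrac r4\big(\sigma_j-\chi(s/\rho)\big)\quad\text{when }v\in[\tfrac14,1]\rho e_j.\tag{C.4}$$

**Dynamics.** Let $D(x,u)=\min_{\sigma,c}\|u-\pi_{\delta\sigma,c}(x)\|$, and set

$$z_{t+1}=\lambda P_{2\rho}(z_t),\qquad w_{t+1}=\min\{D(x_t,u_t),r\}.$$

The main amplifier has input $u_t^{(1)}$. The probe has input $0$. The alarm's input is the smaller of $|w_t|$ and the absolute value of the probe's output at time $t$.

The plant $f$ is $C$-Lipschitz, has $f(0,0)=0$, and is the same for all experts. It maps into the convex set $\mathcal B$ on which $\|z\|\le2\rho$, $|w|\le r$, and every amplifier register lies in its ball. Points of $\mathcal B$ have norm at most $9\rho<\frac12$. The subset $\mathcal B_0\subset\mathcal B$ on which the probe is zero is convex and invariant under all inputs.

**Initial conditions.** For $s\in[-1,1]$, let $\xi_{j,s}$ have context $\rho(e_j,s)$ and all other blocks zero. The expert $\pi_{\delta\sigma,c}$ is paired with the uniform distribution $\mathcal D_\sigma$ on $\{\xi_{j,\sigma_j}:j\in[M]\}$.

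### C.3 The Experts Are IGS

**Proposition C.3.** *Every expert satisfies (3.1) with $\zeta,\gamma\le C_a$.*

*Proof.* Consider the two runs in Definition 3.1. Let $\eta=\|x_0-x_0'\|\le2$ and $U=\sum_{t<\tau}\|u_t\|$. The term $t=0$ is at most $\eta\le2\eta^\alpha$. Since $\varphi(s)\le s^a$ and there are five blocks, it suffices to bound $\sum_{t=1}^\tau\|\Delta(\text{block})_t\|^a$ by $C_a(\eta^\alpha+U)$ for each block.

*Context.* For $t\ge1$ we have $\|\Delta z_t\|\le\lambda^t\min\{\eta,4\rho\}$. Since $T(4\rho)^p\le1$,

$$\sum_{t\ge1}\|\Delta z_t\|^a\le2T(4\rho)^p\eta^\alpha\le2\eta^\alpha.$$

*Main amplifier.* Its inputs differ by at most $C\delta\|\Delta z_t\|+\|u_t\|$. Since $\delta\le(4\rho)^{a-1}$,

$$\delta\sum_{t\ge0}\|\Delta z_t\|\le\eta+2T\delta(4\rho)^{1-\alpha}\eta^\alpha\le4\eta^\alpha.$$

Proposition 3.3(a) applies because $R^a\le r$.

*Error register.* For $t\ge1$, the unperturbed run has $w_t=0$. The perturbed run has $0\le w'_t\le\min\{\|u_{t-1}\|,1\}$. This block therefore contributes at most $U$.

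*Probe.* Proposition 3.3(b) applies because $\mu^a\le\alpha r_1^\alpha$.

*Alarm.* Its inputs differ by at most $\eta$ at time $0$, and by at most $w_t'\le\|u_{t-1}\|$ at times $t\ge1$. Proposition 3.3(a) applies because $R_2^a\le\mu$. ∎

### C.4 Stable Policies Must Commit

**Proposition C.4.** *Let $\hat\pi$ be any $\zeta'$-stable policy. For each $j\in[M]$ there are $\hat\sigma_j\in\{\pm1\}$ and $\hat c_j\in[N]$, depending only on $\hat\pi$, such that*

$$\ell_{\hat\pi}(\xi_{j,-\hat\sigma_j};\hat\pi,\pi_{\delta\sigma,c})\ge TR/4\qquad\text{for all }\sigma\text{ and all }c\ne\hat c_j.$$

*Proof.* All trajectories below are generated by $\hat\pi$. For $\xi\in\mathcal B_0$, let $\bar x(\xi)$ and $\bar u(\xi)$ be the state and action at time $k_1-1$.

*Step 1: $D(\bar x(\xi),\bar u(\xi))<\kappa$ for every $\xi\in\mathcal B_0$.*

Obtain $\xi'\in\mathcal B$ from $\xi$ by setting register $0$ of the probe to $r_1$. Both trajectories stay in $\mathcal B$, which has diameter less than $1$. Stability and (C.2) give

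$$\|x_t-x_t'\|\le(\zeta'r_1^\alpha)^{1/a}<R_2\le\kappa/2\quad\text{for all }t.\tag{C.5}$$

Suppose the claim fails. Then $w_{k_1}\ge\kappa$, so $w'_{k_1}\ge\kappa/2\ge\mu$. At time $k_1$ the probe outputs $0$ in the first run and $\mu$ in the second. The alarm inputs at that time are therefore $0$ and $\mu$. By (3.2), the alarm outputs at time $k_1+k_2+1$ are $0$ and $R_2$. This contradicts (C.5).

*Step 2: $\bar u^{(1)}$ is continuous on $\mathcal B_0$.*

By Step 1, $\|\bar u^{(1)}(\xi)\|<r/2+\kappa<r$. Hence $\bar u^{(1)}(\xi)$ equals register $0$ of the main amplifier at time $k_1$. Stability makes the state at that time continuous in $\xi$.

*Step 3: the policy selects one branch.*

Consider the convex set

$$K_j=\{\xi\in\mathcal B_0:\ v\in[\tfrac12,1]\rho e_j,\ |s|\le\rho\},$$

and put $\chi_\xi=\chi(\lambda^{k_1-1}s/\rho)$. By Step 1 and (C.4), for each $\xi\in K_j$ the vector $\bar u^{(1)}(\xi)$ is at distance less than $\kappa$ from $\frac r4(\epsilon-\chi_\xi)e_c$ for some $\epsilon\in\{\pm1\}$ and $c\in[N]$. Two such points with opposite $\epsilon$ are at distance

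$$\tfrac r4\big\|(1-\chi_\xi)e_c+(1+\chi_\xi)e_{c'}\big\|\ge\tfrac{\sqrt2}4r>2\kappa.$$

So $\epsilon$ is unique, and by Step 2 it is locally constant in $\xi$. Since $K_j$ is connected, $\epsilon$ takes a single value $\hat\sigma_j$ on $K_j$.

On the convex subset $K_j'=\{\xi\in K_j:-\hat\sigma_js\ge\rho/2\}$ we have $\chi_\xi=-\hat\sigma_j$. The candidate points there are $\frac r2\hat\sigma_je_c$, and they are more than $2\kappa$ apart. By the same argument, $c$ takes a single value $\hat c_j$ on $K_j'$.

For $\xi\in K_j'$, an expert that attains the minimum in Step 1 must therefore have $\sigma_j=\hat\sigma_j$ and $c=\hat c_j$. Hence the full action $\bar u(\xi)$ is within $\kappa$ of

$$\big(\tfrac r2\hat\sigma_je_{\hat c_j},\ \psi_{\hat c_j}(y)\big),\tag{C.6}$$

where $y$ is the main amplifier's output in the state $\bar x(\xi)$.

*Step 4: the loss.*

The trajectory from $\xi_{j,-\hat\sigma_j}$ stays in $K_j'$ through time $T$. Applying Step 3 with $\xi=x_{t-k_1+1}$ shows that, for $k_1-1\le t<T$, the action $u_t$ is within $\kappa$ of (C.6) with $y=y_t$.

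Now let $k+k_1\le t<T$. By (3.2), $y_t$ is within $2^k\kappa=R/32$ of $\frac R2\hat\sigma_je_{\hat c_j}$. Thus $u_t^{(2)}\ge R-\kappa\ge R/2$, whereas $\psi_c(y_t)=0$ for every $c\ne\hat c_j$. By (C.3), there are at least $T/2$ such times. ∎

### C.5 Proof of Theorem 4.2

The context does not depend on the inputs. By (C.4), in any episode that starts at $\xi_{j,\sigma_j}$, the expert's label at time $t$ is $(0,\psi_c(y_t))$. Under the zero policy, $y_t=0$ throughout, so all labels vanish. This proves (b).

For (a), draw $\sigma$ and $c$ independently and uniformly. Write the initial conditions as $\xi_i=\xi_{j_i,\sigma_{j_i}}$, where $j_1,\dots,j_m$ are independent and uniform on $[M]$.

Consider a *reference run* of the learner, with the same random seed and initial conditions, in which every label is replaced by zero. If its output is $\zeta'$-stable, take $\hat\sigma_j$ and $\hat c_j$ from Proposition C.4. Otherwise set them all to $1$.

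The reference run is determined by the seed and $\xi_1,\dots,\xi_m$. Conditionally on these, $c$ and the signs $\sigma_j$ at unsampled indices are independent and uniform.

Let $E_1$ be the event that $c\notin\{\hat c_1,\dots,\hat c_M\}$ and that no state labeled in the reference run has $y\in\operatorname{supp}\psi_c$. The supports are disjoint, so

$$\Pr(E_1)\ge1-\frac{M+mT}N\ge\frac56.$$

On $E_1$, induction over the labels shows that the true run coincides with the reference run.

Let $E_2$ be the event that $\sigma_j=-\hat\sigma_j$ for at least $M/4$ indices $j$. At least $M/2$ indices are unsampled, so the symmetry of the binomial distribution gives $\Pr(E_2)\ge\frac12$.

Thus $\Pr(E_1\cap E_2)\ge\frac13$. On this event, if $\hat\pi$ is $\zeta'$-stable, Proposition C.4 and (C.1) give

$$\mathsf{Loss}(\hat\pi)\ge\frac14\cdot\frac{TR}4\ge\frac{\mathcal E}{1280}.$$

Averaging over $(\sigma,c)$ yields a fixed instance with the same probability bound. ∎

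On $E_1$ the expert vanishes in a neighborhood of every labeled state. The theorem therefore remains true if the learner also sees all derivatives of the expert at those states, as in [2].

### C.6 Proof of Theorem 4.4(b) and (c)

Keep the scales of Section C.2. The state now consists only of the context and a scalar main amplifier with output $y$. The action lies in $\mathbb R^2$, and its first coordinate drives the amplifier. Put $\pi_{h,c}(x)=(A_h(z),cy)$ and

$$\Pi=\{\pi_{h,c}:h\in\operatorname{conv}\mathcal H,\ |c|\le1\},\qquad\mathcal C=\{\pi_{h,c}:\|h\|_\infty\le\delta,\ |c|\le1\}.$$

The class $\Pi$ is the convex hull of $2|\mathcal H|$ policies, so Proposition C.1 applies. The set $\mathcal C$ is convex and lies in $\Pi$. The context and main amplifier estimates in Proposition C.3 show that $\mathcal C\subseteq\mathcal S$.

In both parts, $\sigma$ is uniform. A test index $j$ is unsampled with probability at least $\frac12$. By (C.3), at least $T/2$ times $t$ satisfy $k+1\le t<T$.

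*Part (b).* Use the expert $\pi_{\delta\sigma,c}$, with $c$ an independent uniform sign, and the distribution $\mathcal D_\sigma$. Every demonstrated action is zero. The learner's output $\pi_{\hat h,\hat c}$ is therefore independent of $c$ and of the unsampled signs.

From $\xi_{j,\sigma_j}$, the learner's first action coordinate equals $\rho\hat h_j-\sigma_jr/4$ throughout the episode. For at least one value of $\sigma_j$ this has magnitude at least $r/4$, and then $|y_t|\ge R/4$ for $k+1\le t<T$. The error in the second coordinate is $|\hat c-c||y_t|$, and $\mathbb E_c|\hat c-c|\ge1$. Hence

$$\mathbb E\,\mathsf{Loss}\ge\frac12\cdot\frac12\cdot\frac T2\cdot\frac R4=\frac{TR}{32}.$$

Now apply (C.1).

*Part (c).* Use the expert $\pi_{\delta\sigma,0}$ and the uniform distribution on the points $\xi_{j,0}$. In any episode from $\xi_{j,0}$, every label is $(\sigma_jr/4,0)$. The expert's own trajectory has $y_t=\sigma_jR/4$ for $k+1\le t\le T$.

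If $j$ is unsampled, the learned policy's states and actions from $\xi_{j,0}$ are independent of $\sigma_j$. By the triangle inequality,

$$\mathbb E\,\mathsf{Disc}\ge\frac12\cdot\frac T2\cdot\frac R4,\qquad\mathbb E\,\mathsf{Loss}\ge\frac12\cdot\frac{Tr}4.$$

The first claim follows from (C.1). If $m\ge qT^{2(a-1)/p}$, then $r\ge T^{-1/p}\sqrt{q/m}/C_a$, which gives the second. ∎

### C.7 Proof of Proposition 4.5

Set

$$\rho=\frac1{20},\quad r=\frac\rho2\sqrt{\frac qm},\quad\delta=\frac r{4\rho},\quad R=r^{1/\alpha},\quad\tau=\lfloor R^{-p}\rfloor.$$

By assumption, $1\le\tau\le T$. The state is $(z,y)$, where $y$ and the action are scalar, and

$$z_{t+1}=0,\qquad y_{t+1}=P_R\Big(\big(1-\tfrac1{2\tau}\big)y_t+\tfrac Rr\,u_t\Big).$$

Let $\Pi=\operatorname{conv}\{A_h:h\in\mathcal H\}$. By Propositions C.1 and C.2, it has the required form and contains the experts $A_{\delta\sigma}$.

For the two runs in Definition 3.1, with $\eta=\|x_0-x_0'\|$, we have

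$$\sum_{t\ge1}|\Delta y_t|\le2\tau\Big(\min\{\eta,2R\}+\frac Rr\Big(C\eta+\sum_t|u_t|\Big)\Big).$$

For $t\ge1$ we also have $\Delta z_t=0$ and $|\Delta y_t|^a\le(2R)^{a-1}|\Delta y_t|$. The bounds $\min\{\eta,2R\}\le(2R)^{1-\alpha}\eta^\alpha$, $\tau R^p\le1$ and $\tau R^a\le r$ then give (3.1) with $\zeta,\gamma\le C_a$.

Let $\mathcal D$ be uniform on the points $\xi_{j,0}$. For $1\le t\le\tau$, the expert's state $y_t$ has sign $\sigma_j$ and magnitude at least $R/8$. The argument of Theorem 4.4(c) gives

$$\mathbb E\,\mathsf{Disc}\ge\frac{\tau R}{16}\ge\frac{R^{1-p}}{32}\gtrsim\Big(\frac qm\Big)^{(1-p)/(2\alpha)}.$$

∎
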